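# The Multiround Capacity of Multilevel Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

In multilevel private information retrieval (PIR), $K$ messages are replicated on $N$ honest servers. Requests for the first $j$ messages must be indistinguishable to any $t_j$ colluding servers, where $t_2\ge\cdots\ge t_K$. Zhou, Tian, Sun and Plank introduced the two-level case, bounded its single-round capacity, and showed that their general upper bound is not always attained. We determine the capacity for any number of levels and all parameters, when the user may query adaptively over any number of rounds and only the download is counted. It equals
$$\Big(1+\frac{t_2}{N}+\frac{t_2t_3}{N^2}+\cdots+\frac{t_2t_3\cdots t_K}{N^{K-1}}\Big)^{-1}.$$
For two levels this is exactly their upper bound. Consequently, interaction can strictly increase the capacity, which it cannot do when there is only one privacy level. The scheme is nonlinear, with zero error and perfect privacy.

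## 1 Introduction

The capacity of a PIR system is the largest number of desired symbols that a user can obtain per downloaded symbol without revealing which message it wants. Sun and Jafar determined it for $K$ messages on $N$ replicated servers [2]. They then showed that it equals $(1+T/N+\cdots+(T/N)^{K-1})^{-1}$ when any $T$ servers may collude [3]. Three later directions are relevant here.

1. *Unequal servers.* The capacity is known for an arbitrary family of colluding sets, provided that the same family applies to all messages [6].
2. *Unequal messages.* Zhou, Tian, Sun and Plank [1] protect $K_1$ of $K_2$ messages against $T_1$ servers, and all $K_2$ messages against $T_2\le T_1$ servers. They give two schemes and an upper bound $\overline R$, which do not meet in general, and they suggest extending the model to more levels. A different relaxation, in which each server has its own set of protected messages, is studied in [7].
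3. *Interaction.* Under a single threshold $T$, adaptive queries do not increase the capacity [4]. They do help with Byzantine servers, which the user can identify and then ignore [5].

We study the second direction together with the third.

**Example 1.** Six servers store four documents. The first two describe competing treatments for one disease, the third is general health advice, and the fourth is a timetable. The choice between the first two must be hidden from any three servers. The choice among the first three must be hidden from any two, and the choice among all four from any one. Protecting everything against three servers gives rate $8/15$. We show that the best rate with interaction is $36/61$.

The difficulty in such systems is that the downloads for a sensitive message must do two jobs. They must hide the request from large coalitions. To small coalitions, they must also look like an efficient retrieval of a less sensitive message. In a single round these jobs conflict: it is shown in [1] that $\overline R$ cannot be attained in a system with three servers and three messages.

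We show that interaction removes the conflict entirely, for any number of levels. The main tool is a way to reuse query randomness. The randomness first hides a request from large coalitions. After the answers arrive, it is used again to mask further queries from small coalitions. Large coalitions can then detect it, but they still learn nothing about the earlier request.

Several ingredients come from earlier work. The converse is the induction of [1], carried out with the round-by-round argument of [4]. Hiding a request under an MDS codeword follows [8]. Indexing downloads by subsets of messages, and cancelling the interference in one subset with downloads from a smaller one, follows [2, 3]; see also [9]. Adding together answers that serve different privacy levels appears in the block cancellation scheme of [1]. The new ingredients are the reusable block of Section 6 and the relay construction of Section 7.

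**Notations:** We write $i:j$ for $\{i,\ldots,j\}$ and $a_{\mathcal S}$ for $(a_i)_{i\in\mathcal S}$. The relation $X\sim Y$ means equality in distribution. Entropies are in base $q$. A *table* is a function on a finite set, sent by listing its values.

## 2 Problem Formulation

Each of $N$ servers stores $W=(W_1,\ldots,W_K)$, where $K\ge2$ and the messages are independent and uniform on $\mathbb F_q^L$. The user has private randomness $F$, independent of $W$. To retrieve $W_k$, it runs a fixed number $\Gamma$ of rounds, as in [4]. Round $\tau$ has two steps.

1. (Query) The user sends server $n$ a query $Q_n^{[k]}(\tau)$, determined by $k$, $F$ and all earlier answers.
2. (Answer) Server $n$ returns a string $A_n^{[k]}(\tau)$ over $\mathbb F_q$, determined by $W$ and $Q_n^{[k]}(1:\tau)$. Its length is determined by $Q_n^{[k]}(1:\tau)$.

Omitting the round index, or the server index, means taking all of its values. The user must recover $W_k$ from $(F,A^{[k]})$ without error.

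**Definition 1 (Privacy level).** The messages $W_{\mathcal S}$ have privacy level $t$ if, for every set $\mathcal T$ of $t$ servers,
$$(Q^{[k]}_{\mathcal T},W)\sim(Q^{[k']}_{\mathcal T},W)\qquad\text{for all }k,k'\in\mathcal S.$$

The pair $(Q_{\mathcal T}^{[k]},W)$ determines everything that the servers in $\mathcal T$ see. For $\Gamma=1$ this is the definition in [1].

A *multilevel system* is given by integers $N\ge t_2\ge\cdots\ge t_K\ge1$. It requires $W_{1:j}$ to have privacy level $t_j$ for every $j\in2:K$. Any nested family of privacy requirements that includes the full message set can be written in this way. The $(N,T_1:K_1,T_2:K_2)$ two-level system has $K=K_2$, with $t_j=T_1$ for $j\le K_1$ and $t_j=T_2$ for $j>K_1$.

The rate of a scheme is $L$ divided by the expected total download, where the download is maximized over $k$. The *multiround capacity* $C$ is the supremum of the rates over all $L$ and $\Gamma$. The *single-round capacity* $C_1$ is the supremum with $\Gamma=1$.

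## 3 Main Result

Set $t_1=t_2$ and $r_j=t_j/N$. Define
$$\gamma_{K+1}=0,\qquad \gamma_j=r_j(1+\gamma_{j+1})\quad (j\in 1:K).$$

**Theorem 1.** The multiround capacity of every multilevel system is
$$C=\frac1{1+\gamma_2}=\Big(1+\frac{t_2}{N}+\frac{t_2t_3}{N^2}+\cdots+\frac{t_2t_3\cdots t_K}{N^{K-1}}\Big)^{-1}.$$

The converse is proved in Section 5, and achievability in Sections 6 and 7. The next proposition shows that the extra rounds are often necessary.

**Proposition 1.** Consider a two-level system with $2\le K_1<K_2$ and $T_2<T_1<N$. If
$$\frac{T_1-T_2}{N}\ge\Big(\frac{T_2}{N}\Big)^{K_2-K_1},$$
then $C_1<C$. In particular, this holds whenever $T_1\ge2T_2$.

We make three observations.

1. For two levels, Theorem 1 gives
$$C^{-1}=\sum_{i=0}^{K_1-1}\Big(\frac{T_1}N\Big)^i+\Big(\frac{T_1}{N}\Big)^{K_1-1}\sum_{i=1}^{K_2-K_1}\Big(\frac{T_2}N\Big)^i .$$
Thus $C$ is the bound $\overline R$ of [1, Theorem 1]. For one level, $C$ is the capacity found in [3, 4].
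2. For the $(3,2:2,1:3)$ system, the better scheme of [1] has rate $1/2$, and [1, Proposition 1] shows that $C_1\le11/21$. Theorem 1 gives $C=9/17>11/21$.
3. Our scheme approaches $C$ as the message length and the number of rounds grow. Its queries are very large tables. We make no claim of efficiency in upload or computation.

## 4 A Gentle Start

This section illustrates the scheme for the $(3,2:2,1:3)$ system. The proofs do not depend on it.

### 4.1 An example of a block

Let $x$ denote a collection of message symbols, with true value $x^*$. The user sends a server a table indexed by $x$, and the server returns the entry at $x^*$. A *block* consists of six rows, each containing one table per server.

As a first attempt, let the 18 entries at each $x$ be an independent random codeword of an $(18,6)$ MDS code, plus a *payload* that the user wants to evaluate. Rows 1 and 2 have no payload. Their answers determine the codeword at $x^*$, whose six information symbols we call the *key*. The block can then be used in two ways.

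- Any two servers see uniform entries in rows 1–3. So row 3 can carry three payload symbols with privacy level 2.
- Any one server sees uniform entries in rows 1–6. So rows 3–6 can carry twelve payload symbols with privacy level 1.

For a single server to confuse the two uses, the first use must also send rows 4–6. But two servers holding those rows could solve for the codewords and read the payload of row 3.

Interaction resolves this. Once row 3 is answered, the user knows the value of its payload at $x^*$. Section 6 shows how to generate the tables so that two servers see a distribution that involves only this value, which a one-time pad conceals. The column at $x^*$ is still a codeword plus payload. Rows 4–6 can therefore be sent safely, and can carry anything that needs to be hidden only from single servers.

### 4.2 An example of the scheme

The *type* of a block is the set of messages on which it depends. Call six symbols a unit, and take 27 units of each message. We use 34 blocks.

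| Type | $\{1\}$ | $\{2\}$ | $\{1,2\}$ | $\{3\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|
| Blocks | 10 | 10 | 5 | 4 | 2 | 2 | 1 |

One unit of each message in the type is added to the key. We count only answers that the user cannot predict, since the others can be compressed away.

**Retrieving $W_1$.** Eighteen keys contain a unit of $W_1$, and row 3 of those blocks delivers the other 9 units. The ten keys of type $\{1\}$ contain no interference. The other eight are cleaned using row 3 of the sixteen blocks that do not involve $W_1$. The cost is $34+9+8=51$ units. The retrieval of $W_2$ is symmetric.

**Retrieving $W_3$.** Nine keys contain a unit of $W_3$, and the payloads of those blocks deliver the other 18 units. Five of the keys need cleaning. The cost would be $34+18+5=57$ units.

**Removing the excess.** Three blocks of type $\{1\}$ and three of type $\{2\}$ are never queried directly. When $W_1$ or $W_2$ is wanted, their first three rows travel as payload in rows 4–6 of other blocks. Two servers can see this, but it happens in the same way for $W_1$ and $W_2$. When $W_3$ is wanted, the six blocks are skipped, and one server cannot tell. Every retrieval now costs 51 units, so the rate is $27/51=9/17$.

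## 5 Capacity Upper Bounds

We use Han's inequality in the following form, which follows from submodularity. The average of $H(X_{\mathcal T}\mid Y)$ over the $t$-subsets $\mathcal T$ of $1:N$ is concave in $t$. In particular, it is at least $\frac tNH(X_{1:N}\mid Y)$.

### 5.1 Converse proof of Theorem 1

Let $f_k(\mathcal S)=H(A^{[k]}\mid F,W_{\mathcal S})$. Answer lengths are determined by $F$ and earlier answers, so the expected download is at least $f_1(\emptyset)$.

**Lemma 1.** If $k\notin\mathcal S$, then $f_k(\mathcal S)=L+f_k(\mathcal S\cup\{k\})$. If $k,k'\le j$, then $f_k(\mathcal S)\ge r_jf_{k'}(\mathcal S)$.

*Proof.* The first claim holds because $(F,A^{[k]})$ determines $W_k$. For the second, let $|\mathcal T|=t_j$. Then
$$\begin{aligned}
f_k(\mathcal S)&=I(W;F,A^{[k]}\mid W_{\mathcal S})\ \ge\ I(W;Q^{[k]}_{\mathcal T},A^{[k]}_{\mathcal T}\mid W_{\mathcal S})\ =\ I(W;Q^{[k']}_{\mathcal T},A^{[k']}_{\mathcal T}\mid W_{\mathcal S})\\
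&\ge\sum_\tau H\big(A^{[k']}_{\mathcal T}(\tau)\mid Q^{[k']}_{\mathcal T}(1:\tau),A^{[k']}_{\mathcal T}(1:\tau-1),W_{\mathcal S}\big)\\
&\ge\sum_\tau H\big(A^{[k']}_{\mathcal T}(\tau)\mid F,A^{[k']}(1:\tau-1),W_{\mathcal S}\big).
\end{aligned}$$
The second equality is privacy. The next line is the chain rule with the query terms dropped. The last line conditions on more information. Now average over $\mathcal T$ and apply Han's inequality in each round. ∎

Lemma 1 gives $f_K(1:K-1)=L$ and, for $j<K$,
$$f_j(1:j-1)=L+f_j(1:j)\ge L+r_{j+1}f_{j+1}(1:j).\tag{1}$$
Hence
$$f_j(1:j-1)\ge(1+\gamma_{j+1})L\qquad(j\in1:K).\tag{2}$$
The case $j=1$ proves $C\le1/(1+\gamma_2)$. ∎

### 5.2 Proof of Proposition 1

The argument extends that of [1, Proposition 1]. Fix a single-round scheme. Let $h_k(t,\mathcal S)$ be the average of $H(A^{[k]}_{\mathcal T}\mid F,W_{\mathcal S})/L$ over the $t$-subsets $\mathcal T$. This function is concave in $t$ and submodular in $\mathcal S$.

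In a single round, $F$ can be replaced by $Q^{[k]}_{\mathcal T}$ in the conditioning. Therefore $h_k(T_1,\mathcal S)$ is the same for all $k\le K_1$, and $u(\mathcal S)=h_k(T_2,\mathcal S)$ is the same for all $k$.

Put $\rho_i=T_i/N$, $\gamma=\gamma_{K_1+1}$, $a=K_1-1$ and $\mathcal S=1:a-1$. By (2) and Han's inequality,
$$u(\mathcal S)\ge\rho_2\big(1+\rho_1(1+\gamma)\big),\qquad u(1:K_1)\ge\gamma .$$
By submodularity, $u(\mathcal S\cup\{a\})+u(\mathcal S\cup\{K_1\})$ is at least the sum of these two bounds. We may exchange the names of messages $a$ and $K_1$, so assume that the first term is the larger. Since $\rho_2(1+\gamma)=\gamma+\rho_2^{K_2-K_1+1}$, we obtain
$$u(1:a)\ge\rho_2(1+\gamma)+\eta,\qquad \eta=\frac{\rho_2}2\Big[(\rho_1-\rho_2)(1+\gamma)-(1-\rho_2)\rho_2^{K_2-K_1}\Big].$$
The hypothesis gives $\eta>0$.

Also $h_{K_1}(N,1:a)\ge1+\gamma$ by (2). Concavity between $t=T_2$ and $t=N$ now yields
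$$\frac{f_a(1:a)}L\ge h_a(T_1,1:a)=h_{K_1}(T_1,1:a)\ge\rho_1(1+\gamma)+\frac{N-T_1}{N-T_2}\,\eta .$$
Substituting in (1) gives
$$C_1^{-1}\ge1+\gamma_2+\rho_1^{K_1-2}\,\frac{N-T_1}{N-T_2}\,\eta .$$
Theorem 1 completes the proof. ∎

## 6 The Reusable Block

### 6.1 Specifying a block

Let $N\ge2$, let $b$ be a multiple of $N$, and let $m\ge m_0=b/N$. Over a field $\mathbb F$ with at least $Nm$ elements, fix vectors $g_{n,\ell}\in\mathbb F^b$ for $n\in1:N$ and $\ell\in1:m$, any $b$ of which are linearly independent. A *codeword* is an array $(\langle g_{n,\ell},\zeta\rangle)_{n,\ell}$ with $\zeta\in\mathbb F^b$.

The servers know a point $x^*$ of a finite set $\mathcal X$, and the user does not. A *block* is a family of tables $Y_{n,\ell}:\mathcal X\to\mathbb F$. Its *row* $\ell$ is $(Y_{n,\ell})_{n}$, and its *column* $x$ is the array $Y(x)$. A *payload* is a family of functions $\phi_{n,\ell}:\mathcal X\to\mathbb F$, with $\phi_{n,\ell}=0$ for $\ell\le m_0$.

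**Lemma 2.** There is a randomized procedure that generates a block for any payload, with the following properties.

1. It begins with a setup round in which each server returns one of $\Theta=(2N)^{N+m}$ values. The setup queries of any $N-1$ servers are uniform, and independent of all the randomness used afterwards.
2. Row $\ell$ is generated using only the payload functions of rows $1:\ell$ and their values at $x^*$ in rows $1:\ell-1$.
3. The user knows constants $p_{n,\ell}$ and, after row $m_0$, a table $Z:\mathcal X\to\mathbb F^b$, such that
$$Y_{n,\ell}(x^*)=\langle g_{n,\ell},Z(x^*)\rangle+\phi_{n,\ell}(x^*)+p_{n,\ell}.$$
4. For fixed $x^*$ and any nonempty set $\mathcal T$ of servers, the law of $(Y_{n,\ell})_{n\in\mathcal T,\,\ell\in1:m}$ depends on the payload only through the functions $\phi_{n,\ell}$ with $n\in\mathcal T$ and $\ell>b/|\mathcal T|$.

Item 4 is the essential one. The payload in the first $b/|\mathcal T|$ rows stays hidden from $\mathcal T$, however many rows follow.

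### 6.2 Proof of Lemma 2

**The law of one column.** Fix arrays $u,v\in\mathbb F^{N\times m}$, which will be $\phi(x)$ and $\phi(x^*)$. Let $U$ be the uniform law on arrays.

For $\mathcal A\subseteq1:N$ and $\ell\ge1$, define a law $\mu_{\mathcal A,\ell}$ as follows. Draw a uniform codeword $c$. For $n\in\mathcal A$, the entry $(n,\ell')$ is $c_{n,\ell'}+v_{n,\ell'}$ if $\ell'<\ell$, and the entry $(n,\ell)$ is $c_{n,\ell}+u_{n,\ell}$. All other entries are independent and uniform. Put $\mu_{\mathcal A,0}=U$. The MDS property gives
$$\mu_{\mathcal A,\ell}=U\qquad\text{whenever }|\mathcal A|\,\ell\le b.\tag{3}$$

Call a pair $(\mathcal B,\ell)$, with $\mathcal B\neq\emptyset$ and $\ell\in1:m$, *live* if
$$u_{n,\ell'}=v_{n,\ell'}\qquad\text{for all }n\in\mathcal B\text{ and }b/|\mathcal B|<\ell'<\ell .$$
A live pair stays live when $\mathcal B$ or $\ell$ is made smaller. With $\theta=1/(2N)$, define
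$$P_{u,v}=U+\sum_{(\mathcal B,\ell)\text{ live}}\theta^{|\mathcal B|+\ell}\sum_{\mathcal A\subseteq\mathcal B}(-1)^{|\mathcal B\setminus\mathcal A|}\big(\mu_{\mathcal A,\ell}-\mu_{\mathcal A,\ell-1}\big).\tag{4}$$
The inner sum is the usual inclusion–exclusion over coordinates, as in the Efron–Stein decomposition [10]. We need three facts.

*(a) $P_{u,v}$ is a probability law.* Collect the terms of (4) in $\mu_{\mathcal A,\ell}$, for $\mathcal A\ne\emptyset$ and $\ell\ge1$. They come from live pairs $(\mathcal B,\ell)$ and $(\mathcal B,\ell+1)$ with $\mathcal B\supseteq\mathcal A$. So there are none unless $(\mathcal A,\ell)$ is live.

If it is live, the coefficient is $\theta^{|\mathcal A|+\ell}(1+\varepsilon)$, where $|\varepsilon|\le(1+\theta)^N-1<1$. These coefficients are positive, and their sum is at most
$$2\big((1+\theta)^N-1\big)\frac{\theta}{1-\theta}<1.$$
The total mass of (4) is one, so the remaining coefficient, that of $U$, is positive too.

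*(b) The marginal of $P_{u,v}$ on rows $1:\ell_0$ depends only on rows $1:\ell_0$ of $u$ and rows $1:\ell_0-1$ of $v$.* Let $(\mathcal B,\ell)$ be live and $\mathcal A\subseteq\mathcal B$. If $|\mathcal A|(\ell-1)\le b$, then $\mu_{\mathcal A,\ell}$ and $\mu_{\mathcal A,\ell-1}$ are both uniform on rows $1:\ell-1$. Otherwise, liveness gives $u_{n,\ell-1}=v_{n,\ell-1}$ for $n\in\mathcal A$, and the two laws again agree on those rows.

So the terms of (4) with $\ell>\ell_0$ vanish in the marginal. The remaining terms involve only the stated rows of $u$ and $v$.

*(c) If $y$ has law $P_{u,v}$, then the law of $(y-v)_{\mathcal T}$ depends only on the differences $u_{n,\ell}-v_{n,\ell}$ with $n\in\mathcal T$ and $\ell>b/|\mathcal T|$.* Suppose that $\mathcal B$ contains a server $n\notin\mathcal T$. Then the terms for $\mathcal A$ and $\mathcal A\cup\{n\}$ cancel in the marginal on $\mathcal T$.

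If instead $\mathcal B\subseteq\mathcal T$, the liveness of $(\mathcal B,\ell)$ depends only on the stated differences. After $v$ is subtracted, $\mu_{\mathcal A,\ell}$ depends only on $(u-v)_{\mathcal A,\ell}$. By (3), it depends on this only when $\ell>b/|\mathcal A|\ge b/|\mathcal T|$.

**Generating the tables.** When $v=u$, every pair is live. So $P_{u,u}$ is a mixture of $U$ and the laws $\mu_{\mathcal A,\ell}$, with weights that do not depend on $u$. The weights are multiples of $1/\Theta$, and the weight of $\mu_{1:N,m}$ is positive. Fix a map from $\mathbb Z_\Theta$ to the components that sends the uniform law to these weights and sends $0$ to $\mu_{1:N,m}$.

In the setup round, the user sends the servers independent uniform tables $\xi_n:\mathcal X\to\mathbb Z_\Theta$ and receives the values $\xi_n(x^*)$. Let $\xi=\sum_n\xi_n$. Column $x$ is assigned the component corresponding to $\xi(x)-\xi(x^*)$.

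The columns $x\ne x^*$ thus receive independent components with the correct weights, while $x^*$ receives $\mu_{1:N,m}$. Only $\xi$ is used afterwards, and it is independent of any $N-1$ of the $\xi_n$. This proves item 1.

The user now generates the columns independently. For column $x$, let $u=\phi(x)$ and $v=\phi(x^*)$. The user samples the rows from the assigned component of $P_{u,u}$, which requires no knowledge of $v$. It continues up to and including the first row $\ell_0$ in which $u$ and $v$ differ. It draws each later row from the conditional law of $P_{u,v}$, given the preceding rows of that column.

By (b), this is possible with the information listed in item 2. Also by (b), $P_{u,u}$ and $P_{u,v}$ have the same marginal on rows $1:\ell_0$. Hence each column $x\neq x^*$ has law $P_{\phi(x),\phi(x^*)}$. At $x^*$ we have $u=v$, so that column is a uniform codeword plus $\phi(x^*)$.

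Let $Z(x)$ be the vector whose codeword agrees with column $x$ in rows $1:m_0$. Finally, add one independent uniform array $p$ to all columns. This gives item 3.

**Privacy.** Write each column before padding as $y(x)$. Then
$$Y(x)=\big(y(x)-\phi(x^*)\big)+\big(\phi(x^*)+p\big).$$
The second term is uniform and independent of all the first terms. The first terms are independent across $x$. At $x^*$ the first term is a uniform codeword, and elsewhere (c) applies. This proves item 4. ∎

## 7 The Relay Cancellation Scheme

If $t_K=N$, downloading all messages achieves Theorem 1. We therefore assume that $t_K<N$.

### 7.1 Specifying block parameters

Write $r=r_1=r_2$, $\delta_j=\gamma_j-\gamma_{j+1}$ and $\pi_j=r_1\cdots r_{j-1}$. A *type* is a nonempty set $\mathcal K\subseteq1:K$. If its largest element is $j$, its weight is
$$z(\mathcal K)=\delta_j\prod_{i<j,\ i\in\mathcal K}(1-r_i)\prod_{i<j,\ i\notin\mathcal K}r_i .$$
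Put $s_j=z(\{j\})=\pi_j\delta_j$. The types $\{1\}$ and $\{2\}$ are called *top* types. Types disjoint from $\{1,2\}$ are called *plain*.

With these weights alone, retrieving $W_k$ would cost $1+\gamma_1-s_k$, which exceeds the target by $s_1-s_k$. The following parameters remove the excess. For each *stage* $i\in2:K-1$, let
$$\epsilon_i=\frac{r_i}{r_{i+1}}-1,\qquad
\alpha_i=\begin{cases}0,&\gamma_3\le1,\\[2pt] \dfrac{s_i-s_{i+1}}{r\gamma_3},&\gamma_3>1,\end{cases}\qquad
\beta_i=s_i-s_{i+1}-\alpha_ir^2(\gamma_3-r_{i+1}).$$
For $k\in1:K$, let
$$\Phi_k=r^2\sum_{2\le i<k}r_{i+1}\alpha_i,\qquad E_k=\sum_{2\le i<k}\big(\beta_i+\alpha_ir^2\gamma_3\big).$$
The next lemma is proved in the appendix.

**Lemma 3.** These parameters have the following properties.

1. The weights are nonnegative and symmetric in messages 1 and 2. They sum to $\gamma_1$, and those of the types containing $k$ sum to $r_k$. Moreover, $s_1=s_2=\gamma_1-\gamma_2$ and $E_k=s_1-s_k+\Phi_k$.
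2. The plain types have total weight $r^2\gamma_3$, and the other types have total weight $r+r^2$. For $k\ge3$, the plain types containing $k$ have total weight $r^2r_k$.
3. If $k\notin\mathcal K$, then $r_k\,z(\mathcal K\cup\{k\})\le(1-r_k)\,z(\mathcal K)$.
4. We have $0\le\alpha_i\le\epsilon_i$, $\ \sum_i\alpha_i\le1$, and $0\le\beta_i\le\epsilon_i(r+r^2-E_{i+1})$.
5. For $k\ge3$, we have $r_k\big(2z(\{1,k\})+\Phi_k\big)\le(1-r_k)(2s_1-E_k)$. In particular, $E_K\le2s_1$.

### 7.2 Encoding, decoding, privacy, and performance

Choose $b$ divisible by $N$ and by every $t_j$. Put $m_j=b/t_j$ and $m=m_K$, so that $m_0\le m_1=m_2\le\cdots\le m_K$. Symbols lie in a large extension $\mathbb F$ of $\mathbb F_q$. Choose an integer $\Lambda$ that makes all the block counts below integers.

We first describe a protocol consisting of *steps*, in each of which every server returns one symbol. The answers will be compressed at the end.

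**Encoding:** Items 1–3 below are public and do not depend on the desired message.

*1. Blocks.* There are $J+2$ epochs, each consisting of $J$ sessions. A session has $\Lambda z(\mathcal K)$ blocks of each type $\mathcal K$, and $\Lambda b$ symbols of each message. In the last two epochs these symbols are dummy zeros. Thus each message has $J^2\Lambda b$ symbols.

Each block $B$ is assigned its own vector $w_{j,B}\in\mathbb F^b$ of the session's symbols of $W_j$, for every $j$ in its type. The remaining $\Lambda b(1-r_j)$ symbols of $W_j$ in the session are called *direct*.

The argument $x_B$ of a block $B$ of type $\mathcal K$ consists of the following symbols of $W_{\mathcal K}$:

- (i) all symbols of earlier epochs;
- (ii) the direct symbols of its own epoch;
- (iii) the symbols assigned to blocks in later sessions of its own epoch whose types are contained in $\mathcal K$.

The block is generated by Lemma 2 with independent randomness, and all setup rounds are run at the start. Its *row functions* are
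$$y^B_{n,\ell}=Y^B_{n,\ell}(x_B)+\Big\langle g_{n,\ell},\sum_{j\in\mathcal K}w_{j,B}\Big\rangle .$$
A star denotes evaluation at the true messages. The *key* of $B$ is $\kappa_B=Z_B(x_B^*)+\sum_{j\in\mathcal K}w^*_{j,B}$. By Lemma 2, the true value of a row function is
$$\langle g_{n,\ell},\kappa_B\rangle+\phi^B_{n,\ell}(x_B^*)+p^B_{n,\ell}.\tag{5}$$
So the values of rows $1:m_0$ reveal the key, and the values of each later row reveal its payload values.

*2. Hiding and pairing.* In every session except the first of its epoch, make the following selections for each stage $i$, using no block twice.

- Select $\Lambda\beta_i$ top blocks to be *hidden*.
- In each plain type, select a fraction $\alpha_i$ of the blocks. *Pair* each of them with a top block, called its *partner*.

Each selection uses the two top types equally. Hidden blocks and partners are said to be *absorbed* at stage $i$. The number absorbed at stages below $k$ is $\Lambda E_k$. Items 4 and 5 of Lemma 3 guarantee that there are enough blocks.

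The steps run through the epochs and sessions in order. A block that is neither hidden nor in a pair takes $m$ steps, and in the $\ell$-th of them server $n$ returns the value of $y^B_{n,\ell}$. A pair $(B,B')$ takes $m$ steps, in which server $n$ returns the value of $y^B_{n,\ell}+y^{B'}_{n,\ell}$. Hidden blocks have no steps of their own.

*3. Carriers.* The hidden blocks and paired plain blocks of stage $i$ are said to be *relayed* at stage $i$. Each of the first $m_i$ rows of such a block $B$ is assigned its own *carrier row*. This is a row with index in $m_i+1:m_{i+1}$ of a block $B^+$ in the preceding session, subject to the following rules.

- If $B$ is plain, then $B^+$ has the same type as $B$.
- If $B$ has top type $\{a\}$, then the type of $B^+$ contains $a$, and $B^+$ is not absorbed at any stage $\le i$.

Each eligible block offers $m_{i+1}-m_i=\epsilon_im_i$ rows. So there are enough carrier rows, by items 2 and 4 of Lemma 3 and the symmetry between messages 1 and 2. By (i)–(iii), each row function of $B$ is a function of $x_{B^+}$.

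Define the *time* of a relayed row to be the time of its carrier row. The time of any other row is the step in which it is downloaded. We assign carriers session by session, so that the times increase along the rows of each block.

This is possible because the rows of one session that can serve as carriers have distinct times. Indeed, relayed rows inherit distinct times from the preceding session, and all of these precede the steps of their own session. Two other rows share a time only if they are equally indexed rows, beyond $m_i$, of a stage-$i$ pair. The partner's row is then not eligible as a carrier.

*4. Payloads.* Suppose that $W_k$ is wanted. The relays of stages $i\ge k$ are *active*. For these, the payload of a carrier row at server $n$ is the relayed row function at server $n$. These payloads lie in rows beyond $m_k$.

Top blocks absorbed at stages below $k$ are *idle*. An idle hidden block is not generated, and an idle partner has zero payload.

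Rows $m_0+1:m_k$ of the blocks that are not idle hold the *private payloads*. Each such block has room for $b(1-r_k)/r_k$ symbols. In session $\sigma$ of epoch $e$, the private payloads are as follows.

- (P1) The blocks whose types contain $k$ carry the session's direct symbols of $W_k$.
- (P2) Consider each pair of a stage below $k$ in session $\sigma$ of epoch $e-1$ whose plain block has $k$ in its type. If the partner $B'$ has type $\{a\}$, then blocks of type $\{a\}$ carry $Z_{B'}(x_{B'})+w_{a,B'}$. The true value of this function is $\kappa_{B'}$.
- (P3) Consider each block $B$ in session $\sigma$ of epoch $e-2$ of type $\mathcal K\cup\{k\}$, where $k\notin\mathcal K\ne\emptyset$. Blocks of type $\mathcal K$ carry the function $\hat w_B$ defined in (6) below.

All other payloads are zero.

The private payloads fit. For (P1) this follows from item 1 of Lemma 3. For (P3) it follows from item 3 whenever no block of type $\mathcal K$ is idle. The remaining case concerns the top types when $k\ge3$. There (P2) needs
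$$\Lambda b\,r^2r_k\sum_{2\le i<k}\alpha_i\le\Lambda b\,\Phi_k$$
symbols, (P3) needs $2\Lambda b\,z(\{1,k\})$ symbols, and item 5 applies. All amounts are multiples of $N$, so we place them in whole rows.

**Decoding and correctness:** A row whose relay is active is generated at the time of its carrier row. Every other row that is needed is generated when it is downloaded.

To generate a carrier row of an active relay, the user first generates the relayed row, recursively. If that carrier row is itself relayed, it is relayed at a higher stage, so its relay is also active. The times used in the assignment of carriers are therefore the actual ones.

Lemma 2 requires the user to learn the payload values of each row before generating the next. There are four cases.

1. For a block downloaded alone, this follows from (5).
2. For a hidden block with an active relay, the row values are the payload values of the carrier rows.
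3. For a pair of stage $i\ge k$, the first $m_i$ rows of the plain block are learned from the carriers. Subtracting them from the downloaded sums gives the first $m_i$ rows of the partner. The partner has no payload after row $m_i$, so its later values are known and can be subtracted in turn.
4. For a pair of stage $i<k$, the partner has no payload. The sums have the form (5) with key $\kappa_B+\kappa_{B'}$. This is enough to read the payload values of $B$.

Hence the user learns the key of every block whose type contains $k$. In case 4 it does so one epoch later, through (P2).

Now let $B$ be a block of epoch $e$ and type $\mathcal K\cup\{k\}$, where $k\notin\mathcal K$ and $\mathcal K$ may be empty. By descending induction on the session, define
$$\hat w_B=\kappa_B-Z_B(\hat x_B)-\sum_{j\in\mathcal K}w_{j,B}.\tag{6}$$
Here $\hat x_B$ is obtained from $x_B$ by two substitutions. The symbols of $W_k$ of kinds (i) and (ii) are replaced by their true values. Each vector $w_{k,B''}$ of kind (iii) is replaced by $\hat w_{B''}$.

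The type of every such $B''$ is contained in that of $B$. So, by induction, $\hat w_B$ depends only on the symbols of $W_{\mathcal K}$ in epochs up to $e$, and its true value is $w^*_{k,B}$. It is therefore a valid payload in (P3). If $\mathcal K$ is empty, it is a constant that the user computes directly.

To form (6), the user needs the symbols of $W_k$ in earlier epochs, the direct symbols of $W_k$ in epoch $e$, and the keys just discussed. By induction on $e$, it has all of these at the end of epoch $e+1$. It then learns all symbols of $W_k$ in epoch $e$ by the end of epoch $e+2$. Thus $W_k$ is recovered without error.

**Privacy:** Fix $j\ge2$, a set $\mathcal T$ of $t_j$ servers, and the values of the messages. We show that the law of $Q^{[k]}_{\mathcal T}$ is the same for all $k\le j$.

If $t_j=N$, then $m_k=m_0$ for every $k\le j$, and nothing is absorbed at stages below $j$. There are no private payloads, and the protocols for all $k\le j$ are identical.

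Suppose that $t_j<N$. By item 1 of Lemma 2, the setup queries of $\mathcal T$ are uniform and independent of its other queries.

Order the blocks by increasing epoch and, within an epoch, by decreasing session. Private payloads depend only on the messages and on earlier epochs. Relay payloads depend only on later sessions of the same epoch. So the payload of each block is determined by the messages and the randomness of the blocks that precede it in this order.

Condition on that randomness. By item 4 of Lemma 2, the law of the block's tables at $\mathcal T$ depends only on its payload at $\mathcal T$ in rows beyond $m_j$. For $k\le j$, these rows contain no private payload and no relay of a stage below $j$. They contain exactly the relays of stages $i\ge j$, which are active for every $k\le j$. The payloads of these relays at $\mathcal T$ are fixed functions of the relayed blocks' tables at $\mathcal T$.

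Now list, in the same order, all blocks except those hidden at stages below $j$. Given the tables at $\mathcal T$ of the earlier blocks on the list, the tables at $\mathcal T$ of the next block have a law that does not depend on $k\le j$. Their joint law is therefore the same for all $k\le j$. All remaining queries to $\mathcal T$ are fixed functions of these tables. Hence $W_{1:j}$ has privacy level $t_j$.

**Performance:** In each step, follow the chain of active relays to the last row generated. Call the step *informative* if this row has index at most $m_0$ or holds a private payload. A pair with an idle partner is treated as one block here.

In every other step, (5) and the four cases above show that the user can compute all $N$ answers in advance. The set of informative steps depends only on $k$.

Consider a session other than the first of its epoch. Measured in units of $\Lambda b$ symbols, the informative answers arising from its blocks amount to at most
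$$\underbrace{\gamma_1-E_k}_{\text{keys}}+\underbrace{1-r_k}_{\text{(P1)}}+\underbrace{\Phi_k}_{\text{(P2)}}+\underbrace{r_k-s_k}_{\text{(P3)}}=1+\gamma_1-s_1=1+\gamma_2 .$$
For the first session of an epoch, they amount to at most $1+\gamma_1=1+\gamma_2+s_1$. So the largest number $d$ of informative steps, over all $k$, satisfies
$$Nd\le(J+2)\big(J(1+\gamma_2)+s_1\big)\Lambda b .\tag{7}$$

It remains to avoid paying for the other steps. Let $\Gamma_0$ be the total number of steps. Run $M$ independent copies of the protocol on disjoint parts of the messages, starting each copy one round after the previous one. In any round, a server then has at most one answer for each step index. It arranges these in a vector of length $\Gamma_0$, with zeros for the missing answers.

The server returns the product of this vector with a fixed $d\times\Gamma_0$ Vandermonde matrix with distinct nodes. The user already knows all but at most $d$ coordinates, and knows their positions, so it recovers the whole vector. The queries are unchanged, so privacy is preserved.

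Apart from the setup, the download is $Nd(M+\Gamma_0-1)$ symbols of $\mathbb F$, for messages of $MJ^2\Lambda b$ symbols. The number of $q$-ary symbols downloaded in the setup does not depend on $|\mathbb F|$. Let $|\mathbb F|$, then $M$, then $J$ tend to infinity. By (7), the rate approaches $1/(1+\gamma_2)$. This completes the proof of Theorem 1. ∎

## 8 Conclusion

We determined the multiround capacity of PIR from replicated servers under any nested family of threshold privacy requirements. For two levels it coincides with the upper bound of [1]. The known failure of that bound is therefore a consequence of the restriction to one round.

We have not determined the single-round capacity, nor the smallest number of rounds needed to approach $C$. It would also be useful to replace the tables of Lemma 2 by short queries, and to treat privacy requirements that are not nested.

## Appendix

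*Proof of Lemma 3.* The recursion for $\gamma_j$ gives
$$\delta_j=r_j-(1-r_j)\gamma_{j+1},\qquad \delta_j-r_j\delta_{j+1}=(r_j-r_{j+1})(1+\gamma_{j+2})\quad(j<K).\tag{8}$$
Since $\delta_K=r_K>0$, every $\delta_j$ is positive. Also $s_1=s_2=r^2-r(1-r)\gamma_3$, and
$$s_i-s_{i+1}=\pi_i(r_i-r_{i+1})(1+\gamma_{i+2})=\epsilon_i\pi_i\gamma_{i+1}\ge0.\tag{9}$$

*Items 1 and 2.* The types with largest element $j$ have total weight $\delta_j$. Under the normalized weights on these types, each $i<j$ is included independently with probability $1-r_i$. Thus the total weight is $\gamma_1$, and the types containing $k$ have weight $\delta_k+(1-r_k)\gamma_{k+1}=r_k$.

The symmetry follows from $r_1=r_2$ and $s_1=s_2$. The formula for $E_k$ follows by telescoping.

The plain types make up a fraction $r^2$ of the weight of the types with largest element at least 3. The same is true among the types containing a given $k\ge3$. Finally, $\gamma_1-r^2\gamma_3=r+r^2$.

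*Item 3.* Let $j=\max\mathcal K$. If $k<j$, equality holds. If $k>j$, then (8) gives $r_j\cdots r_{k-1}\delta_k\le\delta_j$. Hence $r_jz(\mathcal K\cup\{k\})\le(1-r_j)z(\mathcal K)$. The claim follows because $r_k\le r_j$.

*Item 4.* If $\gamma_3\le1$, then $\alpha_i=0$ and $0\le\beta_i=\epsilon_i\pi_i\gamma_{i+1}\le\epsilon_ir$. Also $E_{i+1}\le s_1\le r^2$, so the claim holds.

If $\gamma_3>1$, put $\lambda_i=\pi_i\gamma_{i+1}/(r\gamma_3)$, which is at most 1. By (9), $\alpha_i=\epsilon_i\lambda_i\le\epsilon_i$. Moreover, $\sum_i\alpha_i\le s_2/(r\gamma_3)=\delta_2/\gamma_3\le1$. Direct substitution gives
$$\beta_i=\epsilon_i\lambda_i\big(r^2-s_1+r^2r_{i+1}\big)\ge0,\qquad \Phi_k=r^2\sum_{2\le i<k}\lambda_i(r_i-r_{i+1})\le r^2(r-r_k).\tag{10}$$
Therefore
$$r+r^2-E_{i+1}\ge r+r^2-s_1-r^3+r^2r_{i+1}\ge r^2-s_1+r^2r_{i+1},$$
which proves the upper bound on $\beta_i$.

*Item 5.* We have $z(\{1,k\})=s_k(1-r)/r$ and $2s_1-E_k=s_1+s_k-\Phi_k$. So the claim is equivalent to
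$$\Phi_k\le(1-r_k)(s_1-s_k)+\frac{2s_k(r-r_k)}r=\sum_{2\le i<k}(r_i-r_{i+1})\Big[(1-r_k)\pi_i(1+\gamma_{i+2})+\frac{2s_k}r\Big].$$
This is clear when $\gamma_3\le1$, since then $\Phi_k=0$. When $\gamma_3>1$, it suffices by (10) to show that the bracket is at least $r^2\lambda_i$ for each $i$.

If $r_i\le1/2$, then $r_{i+1}\le1-r_k$, and
$$r^2\lambda_i\le\pi_i\gamma_{i+1}=\pi_ir_{i+1}(1+\gamma_{i+2})\le(1-r_k)\pi_i(1+\gamma_{i+2}).$$

If $r_i>1/2$, define $\omega_j=1-(1-r_k)(1+\gamma_{j+1})$ for $j\le k$. Then $\omega_k=\delta_k$. For $j<k$, the inequality $\gamma_{j+1}\ge r_k(1+\gamma_{j+2})$ gives $\omega_j\le r_k\omega_{j+1}$. Consequently,
$$\pi_i\omega_{i+1}\le\pi_ir_k^{\,k-i-1}\delta_k\le\frac{s_k}{r_i}\le\frac{2s_k}r .$$
This says that the bracket is at least $\pi_i$, and $\pi_i\ge r^2\lambda_i$.

Finally, taking $k=K$ and using $r_K<1$ gives $E_K\le2s_1$. ∎
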